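# Monotone Product Slice Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a stochastically monotone product slice sampler must have a monotone update function, assuming a finite reference measure and finitely many bounded positive factors. With two factors, the horizontal update has either property exactly when the volume of the slices is log-supermodular. With three factors, a stochastically monotone sampler may have no monotone update function. With an unrestricted number of factors, deciding whether it has one is NP-hard. Nevertheless, if the horizontal update is stochastically monotone, then refreshing the auxiliary variables one at a time gives a perfect sampler, built from the slice volumes. Its expected number of sweeps is at most the mixing time of the product sampler times an explicit logarithmic factor.

*Keywords:* Auxiliary variables; Comparison inequalities; Coupling from the past (CFTP); Min-infinite divisibility; Product slice sampler; Realisable monotonicity; Swendsen-Wang algorithm.

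## 1 Introduction

When a density is a product of $k$ factors, it can be simulated by placing an auxiliary variable beneath each factor [2, 3]. This is the product slice sampler, of which the Swendsen-Wang algorithm [14] is the best known instance.

Coupling from the past [12] is easiest to apply to a chain that can be written as an order-preserving stochastic recursive sequence (SRS). For $k=1$ the slice sampler is stochastically monotone [13], and Mira, Møller and Roberts [9] obtained a monotone SRS from a sequence of records. In Section 6.1 of their report they order the states factor by factor and state that the product slice sampler is stochastically monotone. They construct a monotone SRS for a modified Swendsen-Wang algorithm, and leave the general construction open.

We ask a prior question: must such an SRS exist? Stochastic monotonicity itself turns out to need a hypothesis (Example 1). When it holds for the horizontal update, the answer depends on $k$. For bounded positive factors and a finite reference measure, it is yes for two factors (Theorem 1) and no for three (Theorem 2), and in general it is NP-hard to decide (Theorem 3). The obstruction can be avoided by refreshing one auxiliary variable at a time. This gives a monotone SRS whose coalescence time is controlled by the mixing time of the original sampler (Theorems 4 and 5).

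The closest earlier work is that of Fill and Machida [6]. They showed that a stochastically increasing family of distributions need not have a simultaneous monotone coupling. Their families are arbitrary, whereas ours consist of restrictions of a single measure. Our two-factor construction rests on the classical description of bivariate max-infinitely divisible laws [1, 8]. The device of conditioning by deleting Poisson points also appears in [7]. Theorem 5 uses comparison inequalities in the sense of Fill and Kahn [5], which are related to the censoring inequality of Peres and Winkler [10].

Sections 2 and 3 describe the sampler and the relevant kinds of monotonicity. Section 4 treats two factors, and Section 5 three or more. Section 6 develops the single-factor scheme, and Section 7 discusses what remains open.

## 2 Product Slice Sampler

Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$, and let $\pi=\pi_1\cdots\pi_k$ be an unnormalised density with respect to $\mu$. Throughout, $0<\pi_i\le M_i<\infty$, where $M_i$ is the essential supremum of $\pi_i$. Put
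$$y(x)=(\pi_1(x),\dots,\pi_k(x)),\qquad M=(M_1,\dots,M_k).$$
Products, minima $\wedge$, maxima $\vee$ and inequalities of vectors are coordinatewise. In particular $y>u$ means that $y_i>u_i$ for every $i$, and $[0,M)$ is a box. For a *level* $u\ge0$ define
$$A(u)=\{x:y(x)>u\},\qquad Q(u)=\mu(A(u)),\qquad \mu_u=\mu(\,\cdot\mid A(u)),$$
the last when $Q(u)>0$. The function $Q$ is right-continuous and $Q(0)=1$. The sampler alternates two steps:

- vertical update: set $u=\epsilon\, y(x)$, with $\epsilon$ uniform on $(0,1)^k$;
- horizontal update: draw $x$ from $\mu_u$.

At stationarity $u$ has law $\kappa(du)\propto Q(u)\,du$. As in [9], states are ordered by
$$x\prec x'\iff y(x)\le y(x').\tag{1}$$
The words increasing and decreasing are used in the weak sense.

**Example 1: Swendsen-Wang.** Let $\mu$ be uniform on the two-colourings of a finite simple bipartite graph. Attach the factor $\exp(-\beta\mathbf 1[x_j\ne x_l])$ to each edge $\{j,l\}$, where $\beta>0$. The vertical update places independent bonds on the monochromatic edges, and the horizontal update recolours the resulting clusters. *This chain is stochastically monotone for (1) if and only if the graph is a forest.*

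On a forest the factors evolve as independent monotone two-state chains. Otherwise, let $x^0$ be a proper colouring, and obtain $x^1\succ x^0$ by flipping a vertex $v$ that lies on a cycle. Let $D$ be the set of edges not meeting $v$. Consider the decreasing event that every edge of $D$ is bichromatic after one step.

Write $r$ for the rank of an edge set, that is, the size of its spanning forests. From $x^0$ the event has probability $2^{-r(D)}$. From $x^1$, given the bond set $B$, it has probability
$$2^{r(B)-r(B\cup D)}\ge 2^{-r(D)},$$
because the parity constraints on $B\cup D$ are consistent: $x^1$ satisfies them. The inequality is strict when $B$ consists of the two cycle edges at $v$. So the decreasing event is more likely from the higher state.

## 3 Perfect Simulation and Monotonicity

An SRS represents a chain by independent, identically distributed random maps. It is *monotone* if these maps preserve the order. If a finite composition of the maps is constant with positive probability, then CFTP terminates and returns a draw from the stationary law [12].

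The vertical update preserves order when $\epsilon$ is shared, so the difficulty lies in the horizontal update. We consider four conditions.

**(ID)** There is a measure $\Lambda$ on $(0,M]$ such that $-\log Q(u)=\Lambda\{y:y\not>u\}<\infty$ for all $u\in[0,M)$.

**(RM)** There is a jointly measurable random map $F:\{Q>0\}\to\mathcal X$ with $F(u)\sim\mu_u$, and with $F(u)\prec F(v)$ whenever $u\le v$.

**(SM)** If $u\le v$ and $Q(v)>0$, then $\mu_u(y\in B)\le\mu_v(y\in B)$ for all increasing Borel sets $B$.

**(LS)** $Q(a)Q(b)\le Q(a\wedge b)Q(a\vee b)$ for all $a,b\ge0$.

These are min-infinite divisibility, realisable monotonicity, stochastic monotonicity and log-supermodularity.

Clearly (RM) implies (SM). Taking $u=a\wedge b$, $v=b$ and $B=\{y>a\}$ shows that (SM) implies (LS). Under (LS) we have $Q(u)\ge\prod_i\mu(\pi_i>u_i)$, so $\{Q>0\}=[0,M)$.

None of the conditions changes when each $\pi_i$ is replaced by $\pi_i^\beta$, $\beta>0$. Thus (SM) makes the sampler for $\pi^\beta$ stochastically monotone for every $\beta$. Likewise (RM) gives the monotone SRS $x\mapsto F(\epsilon^{1/\beta}y(x))$. On finite lattices the converses hold.

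**Lemma 1.** *Suppose that $\mathcal X$ is finite, $\mu$ has full support, $y$ is injective, and $y(\mathcal X)$ is closed under $\wedge$. For $z\in\mathcal X$ put $\mu^z=\mu(\,\cdot\mid x\succ z)$. Then (SM) and (RM) are equivalent to the corresponding properties of the family $(\mu^z)$. If the sampler for $\pi^\beta$ is stochastically monotone for arbitrarily large $\beta$, then (SM) holds. If it has a monotone SRS for arbitrarily large $\beta$, then (RM) holds.*

*Proof.* A non-empty slice is an increasing set closed under meets. It therefore equals $\{x\succ z(u)\}$, where $z(u)$ is increasing in $u$. Conversely, $\{x\succ z\}=A((1-\eta)y(z))$ for all $z$ if $\eta>0$ is small enough. This proves the first claim.

It also shows that the transition law from $z$ tends to $\mu^z$ as $\beta\to\infty$. The stochastically monotone kernels form a closed set. So do the kernels with a monotone SRS, since they form the convex hull of the finitely many monotone maps. □

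## 4 An Explicit SRS for Two Factors

Assume (ID), for the moment with any $k$. Let $\Pi$ be a Poisson process with intensity $\Lambda$, and for $u\in[0,M)$ set
$$Y(u)=M\wedge\bigwedge\{w\in\Pi:w>u\}.\tag{2}$$
Choose a measurable $h$ such that, for $\gamma$ uniform on $(0,1)$, the state $h(w,\gamma)$ has the conditional law under $\mu$ of $x$ given $y(x)=w$. With one $\gamma$ independent of $\Pi$, put
$$F(u)=h(Y(u),\gamma).\tag{3}$$
For $k=1$ the distinct values of $Y$ are the heights of the records used in [9].

**Theorem 1.** *Under (ID), the map (3) satisfies (RM). Moreover, for $u\le v<M$,*
$$\Pr(F(u)=F(v))=Q(v)/Q(u),\tag{4}$$
*which is the largest value allowed by any coupling. If $k\le2$, then (ID), (RM), (SM) and (LS) are equivalent.*

*Proof.* For each $v<M$, only finitely many points of $\Pi$ fail to exceed $v$. Hence $Y(u)>u$. For $u\le v$, the events $Y(u)>v$ and $Y(u)=Y(v)$ both say that $\Pi$ has no point in $\{y>u\}\setminus\{y>v\}$. This has probability $Q(v)/Q(u)$. Thus $Y(u)$ has the law of $y$ under $\mu_u$, and it is plainly increasing in $u$.

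Every value of $Y$ is taken at a rational level. So, almost surely, $y(F(u))=Y(u)$ for all $u$ at once. This gives (RM) and (4). The total variation distance between $\mu_u$ and $\mu_v$ is $1-Q(v)/Q(u)$, so (4) is maximal.

For $k=1$, (ID) always holds, with $\Lambda$ the Stieltjes measure of $-\log Q$. For $k=2$ it remains to deduce (ID) from (LS). This step is the classical one [1, 8], and we include it to exhibit $\Lambda$.

Put $G=\log Q$. By (LS), the difference $G(a,t)-G(b,t)\ge0$ decreases in $t$ when $a<b$. We may therefore define $\Lambda$ on the open box and on its upper edge by
$$\Lambda((a,b]\times(s,t])=G(a,s)-G(b,s)-G(a,t)+G(b,t),$$
$$\Lambda((a,b]\times\{M_2\})=\lim_{t\uparrow M_2}\{G(a,t)-G(b,t)\}.$$
The limit is right-continuous in $b$, because its increments are bounded by those of $-G(\cdot,0)$. Treat the edge $y_1=M_1$ symmetrically. Then $\Lambda((a,b]\times(s,M_2])=G(a,s)-G(b,s)$, and similarly with the coordinates exchanged.

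The set $\{y\not>u\}$ is the disjoint union of $(0,u_1]\times(0,M_2]$ and $(u_1,M_1]\times(0,u_2]$. Its mass is
$$G(0,0)-G(u_1,0)+G(u_1,0)-G(u)=-G(u).\qquad\square$$

Each iteration needs only finitely many Poisson points. All the levels in use lie below $\epsilon M$. The points exceeding $\epsilon M$ matter only through $Y(\epsilon M)$, which is supplied by one draw from that slice, and the other points are finite in number. By (4), all chains coalesce in a given iteration with probability at least $\mathbb E\,Q(\epsilon M)>0$. So we have a perfect product slice sampler.

**Example 2: Pairwise difference fields.** Let $\mu=\bigotimes_{j\in V}\mu_j$ on $[0,1]^V$, with $1$ in the support of each $\mu_j$. Give each edge $\{j,l\}$ of a graph on $V$ the factor $\exp\{2\beta(x_j\wedge x_l)\}$, where $\beta>0$. Up to one-site terms, which can be absorbed in $\mu$, this is the interaction $\exp(-\beta|x_j-x_l|)$.

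The vector $y$ is the minimum of independent vectors, one for each site. The vector of site $j$ equals $e^{2\beta x_j}$ on the incident edges and $e^{2\beta}$ elsewhere. Each satisfies (ID) by the one-factor case, and their intensities add.

The SRS keeps one record sequence for each $\mu_j$. It replaces $x_j$ by the first record exceeding
$$\max_{l\sim j}\{x_j\wedge x_l+(2\beta)^{-1}\log\epsilon_{jl}\}.$$
For Bernoulli $\mu_j$ this is the modified Swendsen-Wang algorithm of [9]. Thus that algorithm and the perfect simple slice sampler are both instances of (2).

## 5 Three or More Factors

With three factors, none of the implications (ID) $\Rightarrow$ (RM) $\Rightarrow$ (SM) $\Rightarrow$ (LS) can be reversed. The first and last are easily dealt with.

**Example 3.** Give the states $100$, $010$, $001$ and $111$ weight $1$, give $000$ weight $w>0$, and let $\pi_i(z)=2^{z_i}$. A slice has weight $w+4$, $2$ or $1$, according as no coordinate, one coordinate, or at least two are forced to equal $1$. So (LS) always holds.

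If $w<2$, then (SM) fails. Indeed the decreasing set $\{000,100\}$ has probability $(w+1)/(w+4)<1/2$ under $\mu$, and probability $1/2$ under $\mu^{100}$.

If $w=2$, then (RM) holds. Draw $F(000)$ from $\mu$. For each middle state $c$, set $F(c)=c$ if $F(000)\prec c$, and $F(c)=111$ otherwise.

However, (ID) fails for $w=2$. The three sets $\{y_i>1\}\setminus\{y>(1,1,1)\}$ would each have $\Lambda$-mass $\log2$, with null pairwise intersections. They would all lie in a set of mass $\log 6<3\log2$.

For the middle implication we use a family of lattices. Take a finite set of *points*, covered by subsets called *lines*. Each line has at least two points, and two lines share at most one. Let $\mathcal X$ consist of the points, the lines, a least element $\hat0$ and a greatest element $\hat1$. A line $\ell$ lies below a point $c$ when $c\in\ell$. This is a lattice, in which the meet of two points is the line through them if there is one, and $\hat0$ otherwise.

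Let $\mu$ be proportional to positive weights $w$ with
$$w(\hat1)=1,\qquad w(\ell)=\max_{c\in\ell}\ w(c)\sum_{c'\in\ell\setminus\{c\}}w(c').\tag{5}$$
Call the pair $(\ell,c)$ *tight* if $c$ attains this maximum. Take $w(\hat0)$ so large that
$$\mu(\mathcal X\setminus\{\hat0\})\le\mu^\ell(\hat1)\quad\text{for every line }\ell.\tag{6}$$

**Lemma 2.** *The family $(\mu^z)$ is stochastically increasing. If $(\ell,c)$ is tight, then every monotone random map with $F(z)\sim\mu^z$ satisfies, almost surely,*
$$F(c)=c\iff F(\ell)\in\{\ell,c\}.\tag{7}$$

*Proof.* It suffices to couple each covering pair in order. The pair $c\prec\hat1$ is trivial. For $\hat0\prec\ell$, condition (6) lets us take $F(\hat0)=\hat0$ whenever $F(\ell)\ne\hat1$.

For $\ell\prec c$, the value $F(c)$ is $c$ or $\hat1$. An ordered coupling is therefore one in which $F(c)=c$ forces $F(\ell)\in\{\ell,c\}$. Write $s$ for the sum in (5). The odds of these two events are $w(c)$ and $(w(\ell)+w(c))/(1+s)$. By (5) the second is at least the first, so an ordered coupling exists. For a tight pair the odds are equal, so the two events coincide. □

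### 5.1 A stochastically monotone sampler with no monotone SRS

**Theorem 2.** *There is a density with three factors on ten states that satisfies (SM) but not (RM). The product slice sampler for $\pi^\beta$ is stochastically monotone for every $\beta>0$. For all sufficiently large $\beta$ it has no monotone SRS of any form.*

*Proof.* Let $\pi_i(z)=2^{z_i}$ on the following states, whose weights are given in brackets.

| Role | States |
|---|---|
| $\hat1$ | $221\ (1)$ |
| points | $a=101\ (4)$, $\ a'=011\ (4)$, $\ b=110\ (9)$, $\ c=200\ (9)$, $\ c'=020\ (9)$ |
| lines | $\ell=100\ (117)$, $\ \ell'=010\ (117)$, $\ m=001\ (16)$ |
| $\hat0$ | $000\ (40000)$ |

This set is closed under $\wedge$, and the lines are
$$\ell=\{a,b,c\},\qquad \ell'=\{a',b,c'\},\qquad m=\{a,a'\}.$$
The weights satisfy (5), and the pairs $(\ell,b)$, $(\ell',b)$, $(m,a)$ and $(m,a')$ are tight. The slices above $\ell$, $\ell'$ and $m$ have total weights $140$, $140$ and $25$. Condition (6) holds because $286/40286<1/140$. Lemmas 1 and 2 now give (SM).

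Suppose that $F$ is a monotone random map with $F(z)\sim\mu^z$. Applying (7) to both points of $m$ gives
$$\Pr(F(a)=F(a')=\hat1)=\Pr(F(m)=\hat1)=\tfrac1{25}.$$

On the other hand, $F(b)=\hat1$ with probability $1/10$. On that event, (7) gives $F(\ell)\in\{a,c,\hat1\}$ and $F(\ell')\in\{a',c',\hat1\}$. The events $F(\ell)=a$ and $F(\ell')=a'$ each have probability $4/140$. If $F(\ell)\in\{c,\hat1\}$, then monotonicity forces $F(a)=\hat1$, and likewise for the primed states. Therefore
$$\Pr(F(a)=F(a')=\hat1)\ge\tfrac1{10}-\tfrac8{140}=\tfrac3{70}>\tfrac1{25}.$$
This contradiction shows that (RM) fails. The last assertion follows from Lemma 1. □

### 5.2 Deciding whether a monotone SRS exists

Tight pairs prescribe correlations between binary variables. Deciding whether prescribed correlations are compatible is known to be hard [11], and the following reduction uses that idea.

**Theorem 3.** *It is NP-hard to decide whether a product slice sampler has a monotone SRS. The input is a table of integer weights and two-valued integer factors on a finite state space, with no bound on the number of factors. The problem remains hard when (SM) is known to hold.*

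*Proof.* We reduce from three-colourability of a graph $(V,E)$. Introduce *main points* $o$, $*$ and $(v,j)$, for $v\in V$ and $j\in\{1,2,3\}$. For each pair below, create a line of $n$ points, consisting of the pair and $n-2$ new *private* points:

- $n=2$ for $\{o,*\}$;
- $n=6$ for $\{o,(v,j)\}$;
- $n=3$ for $\{*,(v,j)\}$, for $\{(v,j),(v,j')\}$ with $j\ne j'$, and for $\{(v,j),(v',j)\}$ with $vv'\in E$.

Give every point weight $1$. By (5), a line with $n$ points has weight $n-1$, its slice has weight $2n$, and all its pairs are tight. Let $w(\hat0)$ be $19$ times the sum of the other weights, so that (6) holds.

Put $N=|\mathcal X|$ and $\theta=100N^2$. For each $z\ne\hat0$, take a factor equal to $\theta$ on $\{x\succ z\}$ and to $1$ elsewhere. Then $y$ is injective and preserves meets, so (SM) holds by Lemmas 1 and 2.

*Suppose that the graph has a proper colouring.* Permute its three colours uniformly at random. Independently, take a fair bit $B_o$ and an event $A_*$ of probability $1/2$. Let $A_{vj}$ be the event that $A_*$ occurs and $v$ has colour $j$. For each main point $c\ne o$, let the bit $B_c$ differ from $B_o$ exactly on $A_c$.

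The two main bits on a line of $n$ points then differ with probability $1/n$. Their joint law is invariant under flipping both.

At a main point, set $F(c)=c$ if $B_c=0$, and $F(c)=\hat1$ otherwise. On a line $\ell$ with main points $c,c'$, set $F(\ell)=\ell$, $c$ or $c'$ according as $(B_c,B_{c'})=(0,0)$, $(0,1)$ or $(1,0)$. In the remaining case choose $F(\ell)$ uniformly among $\hat1$ and the private points of $\ell$. Use a single uniform variable for all these choices, selecting $\hat1$ whenever it is below $1/5$. Define $F$ at private points by (7).

These values are ordered and have the required laws. With probability at least $1/20$ they all equal $\hat1$. Since $\mu(\hat0)=19/20$, we can choose $F(\hat0)\sim\mu$ equal to $\hat0$ outside that event. Hence (RM) holds, and the sampler has a monotone SRS.

*Suppose conversely that a monotone random map $f$ realises one step of the sampler.* Put $\delta=N/\theta$. From $z$, the vertical update selects the slice $\{x\succ z\}$ with probability at least $1-\delta$. So the law of $f(z)$ is within $\delta$ of $\mu^z$ in total variation.

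Let $B_c=\mathbf 1[f(c)\not\prec c]$. For $c\in\ell$ we have $\mathbf 1[f(\ell)\not\prec c]\le B_c$, and both sides have mean within $\delta$ of $1/2$. They therefore differ with probability at most $2\delta$. Under $\mu^\ell$, the probability of lying below exactly one of two given points of $\ell$ is $1/n$. Hence
$$|\Pr(B_c\ne B_{c'})-1/n|\le5\delta\qquad\text{for distinct }c,c'\in\ell.$$

Put $A_c=\{B_c\ne B_o\}$. To within $5\delta$, we have $\Pr(A_*)=1/2$ and $\Pr(A_{vj})=1/6$, and each pair with $n=3$ has a symmetric difference of probability $1/3$. It follows that each of
$$A_{vj}\setminus A_*,\qquad A_{vj}\cap A_{vj'}\ \ (j\neq j'),\qquad A_{vj}\cap A_{v'j}\ \ (vv'\in E)$$
has probability at most $8\delta$. Bonferroni's inequality then gives $\Pr(A_*\setminus\bigcup_jA_{vj})\le68\delta$.

Since $N\ge3|V|+3|E|$,
$$68\delta|V|+24\delta|E|\le23\delta N=0.23<\Pr(A_*).$$
So some outcome in $A_*$ assigns at least one colour to each vertex, and no common colour to adjacent vertices. The graph is three-colourable. □

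## 6 Perfect Single-Factor Slice Sampling

The obstructions in Section 5 arise from having to order the values of all the factors at once. We now draw a fresh state for each auxiliary variable.

For $J\subseteq\{1,\dots,k\}$, let $P_J$ be the following kernel on levels. Draw $x\sim\mu_u$, and for each $i\in J$ replace $u_i$ by $\epsilon_i\pi_i(x)$. Being the marginal of two Gibbs updates, $P_J$ is reversible with respect to $\kappa$.

The product slice sampler, viewed on levels, is $P=P_{\{1,\dots,k\}}$. Writing $P_i=P_{\{i\}}$, a *sweep* is $S=P_1P_2\cdots P_k$.

In Example 1, (LS) holds because rank is submodular. There $P_i$ is the single-bond update of the random cluster model, whose spectral gap Ullrich [15] compared with that of Swendsen-Wang. The scheme below thus extends the route taken for the Ising model in [12].

### 6.1 A monotone SRS from marked records

Assume (LS) and fix $i$. Write $(t,u_{-i})$ for $u$ with its $i$th coordinate replaced by $t$. Let $\Lambda_i^u$ be the Stieltjes measure on $(0,M_i)$ of the function $t\mapsto-\log Q(t,u_{-i})$. By (LS), this measure decreases as $u$ increases. Put
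$$\rho_i(t,u)=\limsup_{n\to\infty}\frac{\Lambda_i^u(I_n(t))}{\Lambda_i^0(I_n(t))},$$
where $I_n(t)$ is the dyadic interval of order $n$ containing $t$, and $0/0=0$. This function is jointly measurable and decreasing in $u$. By martingale convergence it is a density of $\Lambda_i^u$ with respect to $\Lambda_i^0$.

Let $R_i$ be a Poisson process on $(0,M_i)\times(0,1)$ with intensity $\Lambda_i^0(dt)\,ds$. We may think of it as the records of the $i$th factor, carrying uniform marks. Define
$$Y_i(u)=\min\{t>u_i:\ (t,s)\in R_i\text{ for some }s<\rho_i(t,u)\},\tag{8}$$
with $Y_i(u)=M_i$ if there is no such point. Update $i$ replaces $u_i$ by $\epsilon_iY_i(u)$. Every update has its own independent pair $(R_i,\epsilon_i)$.

**CFTP algorithm.** For $n=1,2,4,\dots$, retaining the random inputs already generated:

1. Start the lower chain at $0$, $n$ sweeps before time zero. Start the upper chain after the first of these sweeps, at $\epsilon M$, where $\epsilon$ is the vector used in that sweep.
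2. Run both chains to time zero using (8).
3. If they end at a common level $u$, draw $x\sim\mu_u$ and stop.

Let $T$ be the smallest positive integer $n$ for which the two chains agree at time zero.

**Theorem 4.** *Under (LS), update $i$ is monotone and simulates $P_i$. The algorithm terminates almost surely, and its output has density proportional to $\pi$.*

*Proof.* The set of points admitted in (8) shrinks as $u$ increases, so $Y_i$ is increasing. For $u_i\le t<M_i$,
$$\Pr(Y_i(u)>t)=\exp\{-\Lambda_i^u(u_i,t]\}=Q(t,u_{-i})/Q(u)=\mu_u(\pi_i>t).$$
So the update simulates $P_i$. After one sweep every chain lies below $\epsilon M$. Hence the two chains of the algorithm enclose all others.

It remains to show that they meet with positive probability. Fix $b\in(0,M_i)$. The expected number of points with $t\le b$ that are admitted at $0$ but not at $u$ is
$$-\log Q(b,0_{-i})+\log\{Q(b,u_{-i})/Q(u)\},$$
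which tends to $0$ as $u\downarrow0$. Also $\Pr(b<Y_i(0)<M_i)\to0$ as $b\uparrow M_i$, and $Y_i(0)=M_i$ forces $Y_i(u)=M_i$. Therefore $\Pr(Y_i(u)\ne Y_i(0))\to0$ as $u\downarrow0$.

Choose $\eta\in(0,1)$ with $\Pr(Y_i(\eta M)=Y_i(0))>0$ for every $i$. With positive probability, all the $\epsilon_i$ in two successive sweeps are below $\eta$, and these $k$ equalities hold in the second sweep. The chains then coalesce. So the common level at time zero has law $\kappa$, and the final draw has the target law. □

### 6.2 Comparison with the product slice sampler

Under (SM), a sweep decorrelates increasing functions at least as much as a step of the product sampler does. The usual censoring argument [5, 10] would need $y$ to be positively associated on each slice, and (SM) does not imply this. For instance, take a line of four points of weight $1$ in Lemma 2. Its slice has two increasing events of probability $3/8$ whose intersection has probability $1/8$. The next proof only needs covariances in which one function depends on a single factor.

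Write $\langle f,g\rangle=\int fg\,d\kappa$.

**Lemma 3.** *Under (SM), $\langle f,S^ng\rangle\le\langle f,P^ng\rangle$ for all $n$ and all bounded increasing Borel functions $f,g$ on $[0,M)$.*

*Proof.* Let $H$ be a bounded increasing function of $y$. For $u_i\le t<M_i$, (SM) gives
$$\operatorname{Cov}_{\mu_u}(\mathbf 1[y_i>t],H)=\mu_u(y_i>t)\{\mu_{(t,u_{-i})}(H)-\mu_u(H)\}\ge0.\tag{9}$$
Taking limits and mixtures, the same holds with any bounded increasing function of $y_i$ in place of the indicator.

Let $(y,u)$ have its stationary joint law, and let $E_J$ be conditional expectation given $y$ and $(u_i)_{i\notin J}$. Thus $E_Jg$ averages $g$ over $u_i=\epsilon_iy_i$, $i\in J$, and is increasing in both $y$ and $u$. Since $P_Jg=\mathbb E(E_Jg\mid u)$, (SM) shows that $P_J$ preserves increasing functions.

The $u_i$ are independent given $y$, so $E_{J\cup\{i\}}=E_iE_J$. For $i\notin J$ it follows that
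$$\langle f,P_{J\cup\{i\}}g\rangle=\mathbb E(E_if\cdot E_Jg),$$
$$\langle f,P_iP_Jg\rangle=\mathbb E\{\mathbb E(E_if\mid u)\,\mathbb E(E_Jg\mid u)\}.$$
The difference is $\mathbb E\operatorname{Cov}(E_if,E_Jg\mid u)$. Given $u$, the function $E_if$ depends only on $y_i$, so the difference is non-negative by (9).

Apply this for $i=1,\dots,k-1$, with $J=\{i+1,\dots,k\}$ and with $P_{i-1}\cdots P_1f$ in place of $f$. We obtain $\langle f,Sg\rangle\le\langle f,Pg\rangle$. Finally,
$$\langle f,(P^n-S^n)g\rangle=\sum_{j=0}^{n-1}\langle P^jf,(P-S)S^{n-1-j}g\rangle\ge0.\qquad\square$$

Define the mixing time $\tau$ of the product slice sampler by
$$d(n)=\sup_{u,v\in[0,M)}\|P^n(u,\cdot)-P^n(v,\cdot)\|_{TV},\qquad\tau=\min\{n:d(n)\le1/2\}.$$
Let $L\ge1$ be any number such that, for $\epsilon$ uniform on $(0,1)^k$,
$$\Pr\{Q(\epsilon M)<e^{1-L}\}\le1/(4k).\tag{10}$$
Such a number exists because $Q>0$ on $[0,M)$. On a finite space we may take $L=1-\log\mu(y=M)$.

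**Theorem 5.** *Under (SM),*
$$\mathbb E\,T\le4+2\tau\lceil\log_2(4kL)\rceil.$$

*Proof.* Let $g$ be increasing with values in $[0,L]$, and let $0<a<M$. Apply Lemma 3 with $f=\mathbf 1[u>a]$ and with $f=-\mathbf 1[u<a]$. Since $S^ng$ is increasing, this gives $\inf P^ng\le S^ng(a)\le\sup P^ng$. Hence
$$S^ng(a)-S^ng(a')\le L\,d(n)\qquad\text{for all }a,a'\in(0,M).\tag{11}$$

Let $\varphi_i(u)$ be the expected number of points $(t,s)\in R_i$ with $t<Y_i(u)$. This function is increasing. Adding a point to $R_i$ can only lower $Y_i(u)$, so the Mecke formula gives
$$\varphi_i(u)\le\int\Pr(Y_i(u)>t)\,\Lambda_i^0(dt)=\mathbb E\,\xi(Y_i(u)),$$
where $\xi(t)=-\log\mu(\pi_i\ge t)$. Now $\mu(\xi(\pi_i)>r)\le e^{-r}$, so $\Pr(\xi(Y_i(u))>r)\le\min\{1,e^{-r}/Q(u)\}$. Integrating over $r$,
$$\varphi_i(u)\le1-\log Q(u).\tag{12}$$

Let $u\le v$. If $Y_i(u)\ne Y_i(v)$, then a point at $Y_i(u)$ is counted for $v$ but not for $u$. So this event has probability at most $\varphi_i(v)-\varphi_i(u)$. In particular,
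$$\Pr(Y_i(u)\ne Y_i(v))\le(\varphi_i(v)\wedge L)-(\varphi_i(u)\wedge L)+\mathbf 1[\varphi_i(v)>L].\tag{13}$$

Run the two chains for $n+2$ sweeps. They agree at the end if they obtain the same $Y_i$ at each update of the last sweep. Apply (13) to their states $u\le v$ just before update $i$ of that sweep.

After the first sweep both chains lie in $(0,M)$. So (11), with $g=P_1\cdots P_{i-1}(\varphi_i\wedge L)$, bounds the expectation of the difference in (13) by $L\,d(n)$. Also $v\le\epsilon M$, where $\epsilon$ collects the most recent uniform variable of each coordinate. By (10) and (12), the indicator in (13) has expectation at most $1/(4k)$. Summing over $i$,
$$\Pr(T>n+2)\le kL\,d(n)+\tfrac14.$$

The function $d$ is submultiplicative. So for $n=\tau\lceil\log_2(4kL)\rceil$ this probability is at most $1/2$. Disjoint blocks of $n+2$ sweeps are independent, and coalescence within any one block suffices. Hence $\mathbb E\,T\le2(n+2)$. □

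## 7 Conclusion and discussion

The problem left open in [9] has a positive solution for two factors whenever the horizontal update is stochastically monotone. It has no general solution for three. For any number of factors, the same hypothesis gives a monotone perfect sampler at the price of $k$ updates per sweep and a logarithmic factor. This includes the samplers of Section 5 that have no monotone SRS of their own.

Fill's algorithm [4] is another way to avoid realisable monotonicity. It requires ordered couplings of pairs of transitions, which stochastic monotonicity guarantees but does not construct. The update (8) is explicit and one-dimensional. However, both (2) and (8) use the function $Q$, whereas the algorithm of [9] for one factor needs only draws from slices.

Two questions are not settled here. Theorem 1 concerns the horizontal update, so it does not cover two-factor chains that are stochastically monotone although (SM) fails. Theorem 3 uses a growing number of factors, and we do not know whether three are enough for hardness.
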